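# How Small Can a Perfectly Fair Shuffle Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling a block of $n$ transactions uniformly at random removes the cost of miner extractable value (MEV), using $n!$ equally likely orderings. We determine how few equally likely orderings suffice when the validator has $k$ transactions, and its payoff depends only on their order and on which other transactions fall before, between, and after them. For large $n$ and $k\le n/(100\log n)$, the minimum is exactly

$$\prod_{j=1}^{k}\operatorname{lcm}\bigl(1,2,\dots,\lfloor n/j\rfloor\bigr).$$

For $k=2$ this is $e^{(3/2+o(1))n}$, and sandwiching on a single fee-free constant product market already requires that many. The formula fails for some $k$ near $n/2$, where $n!$ is optimal up to a factor of 8. The case $k=1$ is the known optimal size of a min-wise independent family.

## Introduction

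A validator who chooses the order of a block can profit from that choice. Angeris, Chitra, Diamandis, and Kulkarni [ACDK23] measure this profit by the *cost of MEV*, the gap between the validator's best ordering and an average one. They observe that the cost drops to zero if the protocol applies a uniformly random permutation after the validator commits to a list. Random permutations also appear in protocol proposals such as [KLJD26].

This construction uses a sample space of $n!$ equally likely points, whatever the payoff. Yet the examples in [ACDK23] (liquidation, frontrunning, and sandwiching) involve only one or two validator transactions. We ask how far the sample space can be reduced for such payoffs while keeping the cost exactly zero.

**Min-wise independence.** For one validator transaction, the required property is exact min-wise independence. Broder, Charikar, Frieze, and Mitzenmacher [BCFM00] showed that the size of a uniformly sampled family with this property is a multiple of $\operatorname{lcm}(1,\dots,n)$. Takei, Itoh, and Shinozaki [TIS00] attained that size. Bounds for restricted variants are surveyed in [IR24].

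That case can be viewed as decomposing an integer flow into paths, a description that is lost with two validator transactions. We know of no earlier result giving even the exponential growth rate for two or more.

**Designs.** Our problem asks for a combinatorial design at the smallest size that divisibility permits. The general theorem of Kuperberg, Lovett, and Peled [KLP17] applies at sizes above a large power of the dimension of the constraints. For fixed $k$, the size we need is below the square of that dimension.

We borrow the idea of correcting an approximate design by small signed moves from Graver and Jurkat [GJ73] and Wilson [Wil73]. Reserving material for these moves in advance is the absorption idea used by Keevash [Kee14]. Our moves are products of commutators, familiar from the identities of triangular matrices [Mal71]. The new step is to make the moves integral one order at a time, losing only a polynomial factor at each order.

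**This paper.** In §1 we reduce fairness to a counting condition and state the main result. We prove the lower bound in §2 and construct matching shuffles in §3. In §4 we show that some restriction on $k$ is necessary. All results concern exact fairness, and the construction is not an efficient algorithm. Logarithms are natural, and $H_k=1+1/2+\dots+1/k$.

## 1 Fair shuffles

In this section we define the shuffles and payoffs of interest, give two examples, and state the main result.

**Set up.** Let $S$ be the set of orderings $\pi=\pi_1\cdots\pi_n$ of the *letters* $1,\dots,n$. For a list of transactions $x$, write $\pi(x)=(x_{\pi_1},\dots,x_{\pi_n})$. The cost of MEV of a payoff $f$ is

$$C(f,x)=\max_{\pi\in S}f(\pi(x))-\mathbf E_\pi f(\pi(x)),$$

where the expectation is uniform over $S$.

A *shuffle of size $M$* is a list $\omega_1,\dots,\omega_M\in S$, with repeats allowed. The protocol applies a uniformly chosen entry, so the validator's expected payoff is

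$$\bar f(x)=\frac1M\sum_{s=1}^M f(\omega_s(x)).$$

Let $B$ be a set of transaction lists closed under permutations. The shuffle is *perfectly fair* for $f$ on $B$ if $C(\bar f,x)=0$ for all $x\in B$. Since $f$ and $\bar f$ have the same average over orderings, this is equivalent to

$$\bar f(x)=\mathbf E_\pi f(\pi(x))\qquad\text{for all }x\in B.\tag{1}$$

**Patterns.** Mark a set $Q$ of positions, and call the maximal runs of unmarked positions *blocks*. The *pattern* of an ordering on $Q$ records the letter at each mark and the set of letters in each block. With $j$ marks, we write it as

$$\tau=(U_0,i_1,U_1,\dots,i_j,U_j),$$

where some of the sets $U_l$ may be empty. We identify a pattern with the set of orderings that match it. Its probability under the uniform distribution is

$$w(\tau)=\frac{|U_0|!\cdots|U_j|!}{n!}.$$

For $1\le k\le n$, a shuffle is *$k$-fair* if every pattern $\tau$ with at most $k$ marks is matched by exactly $Mw(\tau)$ entries. It suffices to check patterns with exactly $k$ marks, since the others are disjoint unions of these.

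**Payoffs.** We say that $f$ has *$k$ slots* if, for each $x\in B$, there are at most $k$ letters such that $f(\pi(x))$ depends only on the pattern obtained by marking their positions. These letters are the validator's transactions. The condition holds when the other transactions act commutatively on the state that the validator reads. This covers the market examples of [ACDK23], but not, for instance, user trades that can revert on a slippage limit.

For such a payoff, $\pi\mapsto f(\pi(x))$ is a linear combination of indicators of patterns with at most $k$ marks. By (1), *a $k$-fair shuffle is perfectly fair for every payoff with $k$ slots*. The next two examples give the converse.

### 1.1 Examples

**Liquidations.** Suppose each user trade raises a price, initially zero, by its size. The validator has $k$ liquidations with thresholds $p_1,\dots,p_k$. It earns 1 if they execute in the prescribed order and each finds the price at least its threshold, and it earns 0 otherwise. A shuffle that is perfectly fair for all trade sizes and thresholds must be $k$-fair.

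To see this, put the liquidations at letters $i_1,\dots,i_k$, and give every other letter $i$ a trade of size $2^i$. The price then determines which trades have executed. Taking differences between the integer thresholds $p_l$ and $p_l+1$, for each $l$, produces the indicator of any pattern with these marked letters. Now apply (1).

**Sandwiching.** Consider a fee-free constant product market with initial reserves $(1,1)$, and fix $\delta,V>0$. Users tender positive amounts $x_i$ of the first asset, with total less than $V$. The validator has one transaction that tenders $\delta$, and another that sells back what the first obtained. If the sale is ordered first, both are void.

Let $s$ be the user volume before the purchase, let $t$ be the volume between the purchase and the sale, and put $a=1+s+\delta$. The purchase obtains $q=\delta/(a(a-\delta))$ and the sale returns $q(a+t)^2/(1+q(a+t))$. The profit is therefore

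$$\frac{\delta(a+t)^2}{a^2+\delta t}-\delta.\tag{2}$$

For $n\ge3$, *a shuffle is perfectly fair for this one market, over all such lists, if and only if it is 2-fair*.

**Proof.** The payoff has two slots, which gives one direction. For the other, fix the letters $i,j$ of the purchase and sale. Equation (1) says that a linear combination of the rational functions (2), one for each pattern $(U_0,i,U_1,j,U_2)$, vanishes on an open set. It therefore vanishes identically. Each coefficient is the difference between the frequency of the pattern and its uniform probability.

If $U_1$ is empty, (2) is zero. Otherwise its denominator is

$$\Bigl(1+\delta+\sum_{r\in U_0}x_r\Bigr)^2+\delta\sum_{r\in U_1}x_r.$$

This polynomial is irreducible, since it is linear, with constant coefficient, in a variable from $U_1$. It does not divide $a+t$: for nonempty $U_0$ its degree is too large, and for empty $U_0$ this would require $1+\delta=\delta$. Different patterns give nonproportional denominators. Each of these terms thus has its own pole, and its coefficient must be zero.

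Hence all patterns with two nonadjacent marks have the right frequency. A pattern on $\{r,r+2\}$ fixes three consecutive letters, so every pattern with two adjacent marks is a disjoint union of such patterns. ∎

### 1.2 Main result

Let $M_k(n)$ be the smallest size of a $k$-fair shuffle, and define

$$L_k(n)=\prod_{j=1}^k\operatorname{lcm}\bigl(1,2,\dots,\lfloor n/j\rfloor\bigr).$$

We prove the following for $1\le k\le n$.

**(A)** The size of every $k$-fair shuffle is a multiple of $L_k(n)$.

**(B)** If $n\ge48$, every multiple of $L_k(n)$ that is at least $n^{20k}(k+1)^n$ is the size of a $k$-fair shuffle.

**(C)** There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $k\le n/(100\log n)$, the sizes of $k$-fair shuffles are exactly the positive multiples of $L_k(n)$. In particular,

$$M_k(n)=L_k(n).$$

For fixed $k$, this is $e^{(H_k+o(1))n}$. For example, a uniform seed of about $2.16n$ bits is necessary and sufficient for sandwiching, compared with about $n\log_2n$ bits for the full shuffle.

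## 2 The lower bound

Here we prove (A), estimate $L_k(n)$, and deduce (C) from (A) and (B).

**Divisibility.** Each $1/w(\tau)$ is an integer, and it must divide the size of a $k$-fair shuffle. Claim (A) then follows from the identity

$$\operatorname{lcm}\{1/w(\tau)\mid\tau\text{ has }k\text{ marks}\}=L_k(n).\tag{3}$$

**Proof.** Fix a prime $p$, and let $q$ range over $p,p^2,\dots$. The exponent of $p$ in $L_k(n)$ is $\sum_q\min\{k,\lfloor n/q\rfloor\}$.

For a pattern with $k$ marks, put $n_l=|U_l|+1$. The possible tuples $(n_0,\dots,n_k)$ are exactly the positive integer tuples with sum $n+1$. By Legendre's formula, the exponent of $p$ in $1/w(\tau)$ is $\sum_qe_q$, where

$$e_q=\Bigl\lfloor\frac nq\Bigr\rfloor-\sum_{l=0}^k\Bigl\lfloor\frac{n_l-1}q\Bigr\rfloor=k+\Bigl\lceil\frac{n+1}q\Bigr\rceil-\sum_{l=0}^k\Bigl\lceil\frac{n_l}q\Bigr\rceil.$$

The two expressions show that $e_q\le\min\{k,\lfloor n/q\rfloor\}$.

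To attain all these bounds at once, let $q_0$ be the largest power of $p$, possibly 1, with $kq_0\le n$. Write $\lfloor n/q_0\rfloor=m_1+\dots+m_k$ with $1\le m_l\le p$. Take $n_l=m_lq_0$ for $l\ge1$, which leaves $1\le n_0\le q_0$. If $q\le q_0$, then $q$ divides $n_1,\dots,n_k$, so $e_q=k$. If $q>q_0$, then every $n_l\le q$, so $e_q=\lfloor n/q\rfloor$. ∎

**Size.** The prime number theorem [MV07, Ch. 6] gives $\log\operatorname{lcm}(1,\dots,\lfloor y\rfloor)=y+O(y/\log^2y)$ for $y\ge2$. Summing over $y=n/j$, and grouping the errors by dyadic ranges of $j$, we get

$$\log L_k(n)=nH_k+O\Bigl(\frac n{\log(n/k)}\Bigr)\qquad(k\le n/2).\tag{4}$$

**Proof of (C).** The quantity $H_k-\log(k+1)$ increases with $k$, so it is at least $1-\log2>0.3$. If $k\le n/(100\log n)$, then $20k\log n\le0.2n$ and the error in (4) is $O(n/\log\log n)$. For large $n$, this gives $L_k(n)\ge n^{20k}(k+1)^n$, so (B) applies to every positive multiple of $L_k(n)$. ∎

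## 3 The construction

This section proves (B). We set aside a reserve of orderings, complete it to an approximately fair shuffle, and then spend the reserve to remove the error. The error is removed first on patterns with no marks, then on those with one mark, and so on.

### 3.1 Definitions

**Vectors.** We treat $v\in\mathbf R^S$ as a formal sum of orderings, and write $v(\tau)$ for its total on a pattern $\tau$. Let $u$ be the uniform distribution and put

$$\|v\|=n!\max_\pi|v(\pi)|.$$

Permutations of positions act on the right, and they preserve this norm. Let $\Pi_Q$ be the average of the permutations that fix each position in $Q$ and preserve each block. Then

$$\|v\Pi_Q\|=\max_{\tau\text{ on }Q}\frac{|v(\tau)|}{w(\tau)}.$$

Write $v\equiv v'$ if $v\Pi_Q=v'\Pi_Q$ whenever $|Q|\le k$. A $k$-fair shuffle of size $M$ is the same thing as a nonnegative integer vector $v\equiv Mu$.

**Frames.** A *frame* $P$ is a set of disjoint pairs of adjacent positions. We write $|P|$ for the number of pairs and $[P]$ for the set of positions they cover. If $\sigma_p$ swaps the pair $p$, define

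$$\Delta_P=\prod_{p\in P}(1-\sigma_p).$$

A pair that avoids $Q$ lies inside a block, so $\sigma_p\Pi_Q=\Pi_Q$. Therefore

$$\Delta_P\Pi_Q=0\quad\text{if some pair of }P\text{ avoids }Q.\tag{5}$$

In particular, adding $v\Delta_P$ does not change the total on any pattern with fewer than $|P|$ marks.

**Approximate rounding.** Call $Q$ *short* if it has at most $2k+1$ marks and at most $k+1$ nonempty blocks. There are at most $n^{2k+1}$ short sets. By the multinomial theorem, a pattern on a short set satisfies

$$1/w(\tau)\le N:=n^{2k+1}(k+1)^n.$$

The Beck–Fiala theorem [BF81] says that if each coordinate lies in at most $t$ sets of a family, then the entries of any real vector can be rounded up or down while changing the sum over each set by at most $t$. We apply it to the patterns on short sets. For every $v\ge0$, it gives an integer vector $v'\ge0$ with

$$\|(v-v')\Pi_Q\|\le\beta:=n^{4k+2}(k+1)^n\qquad\text{for all short }Q.\tag{6}$$

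### 3.2 Smoothing

The first tool replaces a vector with small pattern totals by vectors with small entries.

**Smoothing bound.** *Let $|P|=j\le k$, and suppose that $\|v\Pi_{[P]\cup Q}\|\le E$ whenever $|Q|\le k-j$. Then there are vectors $y_{P'}$ such that*

$$v\Delta_P\equiv v\Pi_{[P]}\Delta_P+\sum_{\substack{P'\supsetneq P\\|P'|\le k}}y_{P'}\Delta_{P'},\qquad\sum_{|P'|=j+l}\|y_{P'}\|\le(n^3/2)^lE.\tag{7}$$

**Proof.** For $0\le s\le t\le n$, consider the group of permutations that move only positions in $\{s+1,\dots,t\}$, fix $[P]$ pointwise, and preserve its blocks. Let $\Sigma_{s,t}$ be the average of this group. These groups increase with $t$, so for $t>s$ we may put

$$D_{s,t}=\Sigma_{s,t-1}-\Sigma_{s,t}=\Sigma_{s,t-1}(1-\Sigma_{s,t}).$$

Telescoping gives $1=\Sigma_{s,n}+\sum_{t>s}D_{s,t}$. Apply this with $s=0$, then multiply each $D_{0,t_1}$ by the same identity with $s=t_1$, and continue. With $t_0=0$ and $m=k-j$, we obtain

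$$1=\sum_{l=0}^{m}\ \sum_{t_1<\dots<t_l}D_{t_0,t_1}\cdots D_{t_{l-1},t_l}\Sigma_{t_l,n}+\sum_{t_1<\dots<t_{m+1}}D_{t_0,t_1}\cdots D_{t_m,t_{m+1}}.\tag{8}$$

Factors on disjoint intervals commute, so a term of the first sum equals

$$\Pi_{[P]\cup\{t_1,\dots,t_l\}}\prod_{i=1}^l(1-\Sigma_{t_{i-1},t_i}).$$

Each element of the group defining $\Sigma_{s,t}$ is a product of at most $n^2/2$ adjacent swaps in that group. Also,

$$1-\sigma_{p_1}\cdots\sigma_{p_r}=\sum_{i=1}^r\sigma_{p_1}\cdots\sigma_{p_{i-1}}(1-\sigma_{p_i}).$$

Thus $1-\Sigma_{s,t}$ is a combination of terms $h(1-\sigma_p)$, with $h$ and $\sigma_p$ in that group, whose coefficients have absolute sum at most $n^2/2$.

Now multiply (8) by $v$ on the left and by $\Delta_P$ on the right. The term with $l=0$ is $v\Pi_{[P]}\Delta_P$. For $l\ge1$, each of the at most $n^l$ tuples gives a combination of vectors

$$v\Pi_{[P]\cup\{t_1,\dots,t_l\}}\,h\,\Delta_{P'},\qquad P'\supset P,\quad|P'|=j+l,$$

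where $h$ is a permutation and the coefficients have absolute sum at most $(n^2/2)^l$. This gives the bound in (7). The last sum in (8) produces only frames with $k+1$ pairs, and these terms are equivalent to zero by (5). ∎

**A special case.** Take $P$ empty and expand each $\Delta_{P'}$ into its $2^{|P'|}$ terms. This shows that

$$\max_{|Q|\le k}\|v\Pi_Q\|\le E\quad\Longrightarrow\quad v\equiv v'\text{ for some }v'\text{ with }\|v'\|\le2n^{3k}E.\tag{9}$$

### 3.3 Exact rounding

The second tool rounds without changing any total that we care about. Fix $0\le j\le k$. A *type* is a pattern on $[P]$ for some frame $P$ with $j$ pairs. We write it as

$$\theta=(U_0,a_1b_1,U_1,\dots,a_jb_j,U_j).$$

The *type vector* of a family $y=(y_P)_{|P|=j}$ has one entry $y_P(\theta)$ for each frame $P$ and each type $\theta$ on it.

**Rounding bound.** *Suppose that $\sum_{|P|=j}y_P\Delta_P$ has an integer total on every pattern with $j$ marks. Then there is a family $y'$ with an integer type vector such that*

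$$\sum_{|P|=j}y'_P\Delta_P=\sum_{|P|=j}y_P\Delta_P,\qquad\|y'_P-y_P\|\le8kN\ \text{ for every }P.\tag{10}$$

For $j=0$ there is nothing to prove. For $j\ge1$, we reduce the type vector to a normal form using local relations, show that the normal form is integral, and then round the coefficients of the relations.

**Relations.** Write $u_\tau$ for the uniform distribution on a pattern $\tau$. We use two kinds of families $\rho$ that satisfy $\sum_P\rho_P\Delta_P=0$. Components that are not mentioned are zero.

1. For a type $\theta$ on $P$ and a pair $p\in P$, take $\rho_P=u_\theta(1+\sigma_p)$. This is a relation because $(1+\sigma_p)(1-\sigma_p)=0$.

2. Let $P^-$ and $P^+$ differ in one pair, which is $\{r,r+1\}$ in $P^-$ and $\{r+1,r+2\}$ in $P^+$. Let $\gamma$ cycle these three positions, and let $\tau$ be a pattern on $[P^-]\cup[P^+]$. Take
$$\rho_{P^+}=-\rho_{P^-}=u_\tau(1+\gamma+\gamma^2).$$
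This is a relation because $(1+\gamma+\gamma^2)\sigma$ is the same for every transposition $\sigma$ of the three positions.

Both kinds have integer type vectors. They involve only patterns on short sets, so $\|\rho_P\|\le N$. For a given $P$ and $\pi$, at most $2j$ relations of the first kind and $6j$ of the second kind have $\rho_P(\pi)\ne0$.

**Normal form.** Call the $l$th pair of a type *good* if $a_l$ is the smallest letter in $U_{l-1}\cup\{a_l,b_l\}$. Call the type *normal* if all its pairs are good. The *height* of a type is the sum of its marked positions.

Modulo the type vectors of relations, every type is a linear combination of normal types. We prove this by induction on the height, and then on the number of bad pairs. Suppose that pair $l$ is bad, and let $c$ be the smallest letter in $U_{l-1}\cup\{a_l,b_l\}$.

If $c=b_l$, a relation of the first kind makes the pair good. If $c\in U_{l-1}$, use a relation of the second kind with $P^+$ the current frame and with $c,a_l,b_l$ in the three positions. It expresses $\theta$ in terms of three types of smaller height and two types of the same height whose $l$th pair contains $c$. In the latter two, that pair is good, possibly after a relation of the first kind. The same-height replacements do not affect whether any other pair is good, which completes the induction.

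Writing $\mathbf c(\cdot)$ for the type vector, we therefore have

$$\mathbf c(y)=\mathbf c^0+\sum_\rho\lambda_\rho\,\mathbf c(\rho),\tag{11}$$

where the $\lambda_\rho$ are real and $\mathbf c^0$ is supported on normal types.

**Integrality.** For a type $\theta$ on $P$ and a pattern $\tau$ with $j$ marks, put $\langle\theta,\tau\rangle=(\pi\Delta_P)(\tau)$, where $\pi\in\theta$. This integer does not depend on the choice of $\pi$. Indeed, by (5) it is zero unless each pair contains exactly one mark. In that case all marks lie in $[P]$, so permuting within the blocks of $[P]$ preserves $\tau$ and commutes with $\Delta_P$.

It follows that the total of $\sum_Py_P\Delta_P$ on $\tau$ is $\sum_\theta\mathbf c(y)_\theta\langle\theta,\tau\rangle$. Relations contribute zero. By hypothesis, then, $\sum_\theta\mathbf c^0_\theta\langle\theta,\tau\rangle$ is an integer for every $\tau$.

For a normal type $\theta$, consider

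$$\tau_\theta=(U_0\cup\{a_1\},b_1,\dots,U_{j-1}\cup\{a_j\},b_j,U_j),$$

which has $\langle\theta,\tau_\theta\rangle=1$. Suppose that $\theta'$ is normal and $\langle\theta',\tau_\theta\rangle\ne0$. The $l$th pair of $\theta'$ must cover the right position of the $l$th pair of $\theta$. So the height of $\theta'$ is at least that of $\theta$, with equality only if the frames agree.

If the frames agree, then $U'_{l-1}\cup\{a'_l,b'_l\}=U_{l-1}\cup\{a_l,b_l\}$ and $b_l\in\{a'_l,b'_l\}$ for each $l$. Normality forces $a'_l=a_l$, and so $\theta'=\theta$. The system is therefore triangular with unit diagonal, and downward induction on height shows that $\mathbf c^0$ is integral.

**Proof of (10).** Set

$$y'=y-\sum_\rho(\lambda_\rho-\lfloor\lambda_\rho\rfloor)\rho.$$

By (11), its type vector is $\mathbf c^0+\sum_\rho\lfloor\lambda_\rho\rfloor\mathbf c(\rho)$, which is integral. Each entry of $y$ is changed by at most $8j$ relations, and this gives the bound. ∎

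### 3.4 Assembling the shuffle

Let $n\ge48$, and let $M\ge n^{20k}(k+1)^n$ be a multiple of $L_k(n)$. Put

$$\beta_j=4n^{3k+5j}\beta,\qquad j=0,\dots,k.$$

**The reserve.** Round $2\beta_ju$ using (6). This gives an integer vector $R_j\ge0$ with

$$\beta_jw(\tau)\le R_j(\tau)\le3\beta_jw(\tau)\tag{12}$$

for every pattern $\tau$ on a short set. Define

$$R=\sum_{j=0}^k\ \sum_{|P|=j}R_j\prod_{p\in P}(1+\sigma_p).$$

For any vectors $z_P$ with $|z_P|\le R_{|P|}$ entrywise, we then have

$$R+\sum_{|P|\le k}z_P\Delta_P\ge0.\tag{13}$$

**The reserve is small.** Let $|Q|\le k$, and let $g$ be a product of swaps from a frame $P$. Form $Q'$ by adding to $Q$ the pairs of $P$ that meet it. Then $Q'$ is short, $g$ commutes with $\Pi_{Q'}$, and $\Pi_Q=\Pi_{Q'}\Pi_Q$. By (12),

$$\|R_jg\Pi_Q\|=\|R_j\Pi_{Q'}g\Pi_Q\|\le3\beta_j.$$

There are at most $(2n)^j$ choices of $(P,g)$ with $|P|=j$, so

$$\|R\Pi_Q\|\le3\sum_{j=0}^k(2n)^j\beta_j\le24n^{10k}\beta.$$

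By (9), we have $R\equiv R'$ for a real vector $R'$ with

$$\|R'\|\le48n^{13k}\beta=48n^{17k+2}(k+1)^n\le M.$$

**An approximate shuffle.** The last bound says that $Mu-R'\ge0$. Round this vector using (6) to an integer vector $X\ge0$. Applying (9) to the rounding error gives

$$Mu-R-X\equiv y_\emptyset,\qquad\|y_\emptyset\|\le2n^{3k}\beta=\beta_0/2.$$

Initially, set $y_P=0$ for every nonempty frame $P$.

**Removing the error.** We run stages $j=0,\dots,k$. At the start of stage $j$, we have chosen integer vectors $z_P$ for $|P|<j$, with $|z_P|\le R_{|P|}$, and we maintain

$$Mu-R-X-\sum_{|P|<j}z_P\Delta_P\equiv\sum_{j\le|P|\le k}y_P\Delta_P.\tag{14}$$

We also have $\|y_P\|\le\beta_j/2$ for $|P|=j$. This holds for $j=0$, and we check it below for the later stages.

By (3), the left side of (14) has an integer total on every pattern with $j$ marks. By (5), frames with more than $j$ pairs contribute nothing to these totals. So (10) applies to the family $(y_P)_{|P|=j}$. Since $8kN\le\beta_0/2$, it gives a family $y'$ with an integer type vector and $\|y'_P\|\le\beta_j$.

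For each type $\theta$ on $P$, inequality (12) gives

$$|y'_P(\theta)|\le\beta_jw(\theta)\le R_j(\theta).$$

We can therefore choose an integer vector $z_P$, with $|z_P|\le R_j$ entrywise, such that $z_P(\theta)=y'_P(\theta)$ for every such type. Subtract $z_P\Delta_P$ from both sides of (14), for each $P$ with $j$ pairs.

What remains at frame $P$ is $v\Delta_P$, where $v=y'_P-z_P$ satisfies $v\Pi_{[P]}=0$. If $|Q|\le k-j$, then $[P]\cup Q$ is short, so (12) gives $\|v\Pi_{[P]\cup Q}\|\le4\beta_j$. By (7), we may replace $v\Delta_P$ by terms on strictly larger frames. This establishes (14) for $j+1$.

**Checking the bound.** A frame with $j+l$ pairs contains at most $n^l$ frames with $j$ pairs. Stage $j$ thus adds to its coefficient a vector of norm at most

$$n^l(n^3/2)^l\cdot4\beta_j=4(2n)^{-l}\beta_{j+l}.$$

Summing over all earlier stages, a frame with $i\ge1$ pairs has a coefficient of norm at most $4\beta_i/(2n-1)\le\beta_i/2$ when stage $i$ begins, as required.

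**Proof of (B).** After stage $k$, the right side of (14) is empty. The integer vector

$$X+R+\sum_{|P|\le k}z_P\Delta_P$$

is therefore equivalent to $Mu$, and it is nonnegative by (13). It is a $k$-fair shuffle of size $M$. ∎

## 4 Extensions and limits

In this section we consider larger values of $k$, and shuffles with unequal probabilities.

**All values of $k$.** As $n\to\infty$, uniformly over $1\le k\le n$,

$$\log M_k(n)=(1+o(1))\,nH_k.$$

For $k\le k_0=\lfloor n/(100\log n)\rfloor$, this follows from (C) and (4). For larger $k$, we have $M_{k_0}(n)\le M_k(n)\le n!$. The logarithms of both bounds are $(1+o(1))n\log n$, and so is $nH_k$.

**Where the exact formula fails.** *If $k=\lfloor n/2\rfloor-d$ with $3\le d\le n/100$, then*

$$M_k(n)>\frac{n!}8\ge\frac{n!}{2^d}=L_k(n).$$

Since $M_k(n)$ is nondecreasing in $k$, the construction of [ACDK23] is optimal up to a factor of 8 whenever $n\ge300$ and $k\ge0.49n+1$. The proof adapts the Bierbrauer–Friedman bound for orthogonal arrays [Fri92, Bie95].

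**Proof.** By (3), $L_n(n)=n!$. The factors of $L_n(n)$ with $j>k$ consist of $d$ twos and otherwise ones, which gives the value of $L_k(n)$.

Let $m=\lfloor n/4\rfloor$. For $i\le m$, let $\Gamma_i$ average over the six permutations of the positions $\{4i-3,4i-2,4i-1\}$. These are commuting orthogonal projections. For any set $I$ of $d$ indices, mark all even positions except $4i-2$ for $i\in I$. This set $Q$ has $k$ marks, and $\Pi_Q=\prod_{i\in I}\Gamma_i$.

Let $v$ be a $k$-fair shuffle of size $M$, and put $e=v-Mu$, which is orthogonal to $u$. Every product of $d$ distinct projections $\Gamma_i$ annihilates $e$. Diagonalizing them simultaneously gives

$$\sum_i\langle e,e\Gamma_i\rangle\le(d-1)\|e\|_2^2\le(d-1)\|v\|_2^2.$$

Since $v\ge0$, we also have $\langle v,v\Gamma_i\rangle\ge\|v\|_2^2/6$. Summing over $i$,

$$\frac m6\|v\|_2^2\le\frac{mM^2}{n!}+(d-1)\|v\|_2^2.$$

Now $(d-1)/m<1/25$, and $\|v\|_2^2\ge M$ because $v$ is integral. Hence $M\ge(1/6-1/25)\,n!>n!/8$. ∎

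**Unequal probabilities.** Suppose that the orderings may have arbitrary real probabilities. There are $k!\binom nk(k+1)^{n-k}$ patterns with $k$ marks. Some set of $k$ marks therefore carries at least $k!(k+1)^{n-k}$ disjoint patterns, and each must be matched. Conversely, Carathéodory's theorem gives a $k$-fair distribution supported on no more orderings than there are patterns.

For fixed $k$, the smallest support is thus $(k+1)^n$ up to a polynomial factor. These are the arguments used for $k=1$ in [BCFM00]. For sandwiching, requiring equally likely orderings raises the exponential rate from $3$ to $e^{3/2}\approx4.48$.

## 5 Conclusion

For payoffs with $k$ slots, the $n!$ equally likely orderings in the fair construction of [ACDK23] can be reduced to $L_k(n)$, and no further, when $n$ is large and $k\le n/(100\log n)$. The lower bound already holds for a chain of $k$ liquidations, or, when $k=2$, for sandwiching on one market. In this range, divisibility is the only obstruction to perfect fairness.

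**Future work.** The exact formula holds up to $k$ of order $n/\log n$ and fails near $0.49n$. We do not know whether it holds up to a small constant multiple of $n$. It also remains open to find shuffles of optimal size whose entries can be computed from the seed in polynomial time.
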